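\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\uh}{\widehat{\bm u}}
\newcommand{\Uh}{\widehat{U}}
\newcommand{\cl}{\underline{c}}
\newcommand{\cu}{\bar{c}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator*{\minimize}{minimize}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of Local Convergence for General\\ Burer-Monteiro Tensor Optimizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank tensor problems are often solved by gradient descent on the tensor factors. Li and Li (2022) proved a local regularity condition for this method, for symmetric third-order tensors with incoherent factors and rank $r=O(n^{1.25})$. We give a short, elementary proof of their theorem. It rests on one lower bound for the Jacobian of the parameterization and on the triangle inequality for its Taylor remainder. The proof also gives a better constant and a larger stepsize, and it weakens the rank restriction to $r=o(n^{1.5}/\polylog(n))$. Restricted strong convexity is taken in its standard form, which is the form used in the original proof. We show that the variant printed in the original definition would make the statement false.
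\end{abstract}

\section{Introduction}

Low-rank tensors model multi-way data throughout signal processing and machine learning \cite{survey}. Fitting such a model usually means choosing a loss $f$ and solving
\begin{equation}\label{eq:constrained}
\minimize_{T}~f(T)\quad\text{subject to}\quad\rank(T)\le r.
\end{equation}
A common way to handle the constraint is to optimize over the factors of $T$. The resulting problem is nonconvex even if $f$ is convex. This paper gives a simple explanation of why gradient descent still converges linearly near the solution.

\subsection{General Burer-Monteiro Tensor Optimizations}

We work in the setting of Li and Li \cite{LL}. The loss $f:\R^{n\times n\times n}\to\R$ is differentiable and attains its global minimum at
\[
T^\star=\sum_{p=1}^r c_p^\star\,\uh_p\otimes\uh_p\otimes\uh_p,
\qquad c_p^\star>0,\quad\|\uh_p\|_2=1.
\]
For $A,B,C\in\R^{n\times r}$ with columns $\bm a_p,\bm b_p,\bm c_p$, write $A\circ B\circ C\doteq\sum_p\bm a_p\otimes\bm b_p\otimes\bm c_p$, and put $\Phi(U)\doteq U\circ U\circ U$. The image of $\Phi$ is the set of symmetric tensors of (symmetric) rank at most $r$. In particular $T^\star=\Phi(U^\star)$, where $U^\star$ has columns $(c_p^\star)^{1/3}\uh_p$. The factored form of \eqref{eq:constrained} and its gradient step are
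\begin{equation}\label{eq:gd}
\minimize_{U\in\R^{n\times r}}~F(U)\doteq f(\Phi(U)),
\qquad U^+=U-\eta\nabla F(U).
\end{equation}
The main theorem of Li and Li \cite[Theorem 1]{LL} says that $F$ satisfies a regularity condition in an explicit neighborhood of $U^\star$.

\subsection{Related Work}

\paragraph{Burer-Monteiro Parameterization.}
The factored approach comes from Burer and Monteiro \cite{BM}. Cand\`es, Li and Soltanolkotabi \cite{CLS} used a regularity condition to obtain linear convergence in phase retrieval. Bhojanapalli, Kyrillidis and Sanghavi \cite{BKS} analyzed $f(UU^\top)$ for general losses, and \cite{LL} treats the tensor analogue. We keep the outline of these last two papers, which combines restricted strong convexity with the decrease of $f$ over one gradient step.

\paragraph{Tensor Decomposition and Completion.}
Anandkumar, Ge and Janzamin \cite{AGJ} proved local convergence of alternating rank-one updates for incoherent tensors of rank $o(n^{1.5})$. Cai, Li, Poor and Chen \cite[Lemma 5.1]{CLPC} proved local strong convexity of the completion loss for ranks up to order $\sqrt n$. Linearizing the parameterization is a standard idea. It underlies the condition numbers of Breiding and Vannieuwenhoven \cite{BV}, and the analysis by D\'iaz, Jiang and Labassi \cite{DJL} of a preconditioned method that covers tensor factorization. These works concern other losses, algorithms or questions, and the only proof of the theorem of Li and Li that we know of is their own.

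\subsection{Main Contributions and Organization}

The proof in \cite{LL} uses sixteen lemmas. It expands $\|\Phi(U)-T^\star\|_F^2$ into nine terms and bounds each from both sides. This requires estimates of the $2\to3$ and $2\to4$ norms of $U^{\star\top}$, and the first of these produces the exponent $1.25$. A second expansion, involving tensor spectral and nuclear norms and three stepsize rules, then controls the gradient step.

Our proof uses two lemmas of a few lines each. The main point is to split off the Taylor remainder of $\Phi$ \emph{before} squaring. Each rank-one term of the remainder is at least quadratic in one column of the perturbation. Summing the norms of these terms therefore loses no factor depending on $r$ and needs no incoherence. This removes seven of the nine terms, and with them the $2\to3$ and $2\to4$ norms. The same remainder bound also controls the gradient step, so the Frobenius norm is the only tensor norm in the proof.

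\paragraph{Organization.}
Section~\ref{sec:local} states and proves the theorem and its convergence corollaries. Section~\ref{sec:rsc} justifies our reading of restricted strong convexity, and Section~\ref{sec:conc} concludes.

\section{Local Convergence}\label{sec:local}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the entrywise inner product and its norm, $\|\cdot\|$ for the operator norm, and $\odot$ for the Hadamard product. The $n\times n^2$ unfolding of a tensor $T$ is $T_{(1)}$.

\begin{definition}\label{def:rsc}
Let $0<m\le M$. We call $f$ $(r,m,M)$-restricted strongly convex and smooth if all symmetric tensors $X,Y$ of rank at most $r$ satisfy
\begin{align}
\|\nabla f(Y)-\nabla f(X)\|_F&\le M\|Y-X\|_F,\label{eq:smooth}\\
f(Y)-f(X)-\langle\nabla f(X),Y-X\rangle&\ge\tfrac m2\|Y-X\|_F^2.\label{eq:rsc}
\end{align}
\end{definition}

Inequality \eqref{eq:rsc} is the standard notion \cite[Section 2]{BKS}. In its place, Definition 1 of \cite{LL} prints
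\begin{equation}\label{eq:printed}
\|\nabla f(Y)-\nabla f(X)\|_F\ge m\|Y-X\|_F.
\end{equation}
However, the proof in \cite{LL} reads that definition as \eqref{eq:rsc}; see the first display in the proof of its Lemma 3. We do the same, and like \cite{LL} we use \eqref{eq:rsc} only with $Y=T^\star$. Proposition~\ref{prop:counter} shows that the theorem is false if \eqref{eq:rsc} is replaced by \eqref{eq:printed}.

\begin{definition}
Let $\dist(U,U^\star)\doteq\min_P\|U-U^\star P\|_F$, where $P$ ranges over permutation matrices, and let $P_U$ attain the minimum.
\end{definition}

Put $\cl\doteq\min_p(c_p^\star)^{1/3}$, $\cu\doteq\max_p(c_p^\star)^{1/3}$, $\omega\doteq\cu/\cl\ge1$, and
\[
\Uh\doteq[\uh_1~\cdots~\uh_r],\qquad
\mu\doteq\max_{p\ne q}|\langle\uh_p,\uh_q\rangle|,\qquad
\Gamma\doteq(\Uh^\top\Uh)\odot(\Uh^\top\Uh),
\]
with $\mu=0$ if $r=1$. The four assumptions of \cite{LL} follow, with $\gamma=\polylog(n)$ and $c_1$ a constant.

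\begin{assumption}[Incoherence condition]\label{a1}
$\mu\le\gamma/\sqrt n$.
\end{assumption}
\begin{assumption}[Bounded spectrum]\label{a2}
$\|\Uh\|\le1+c_1\sqrt{r/n}$.
\end{assumption}
\begin{assumption}[Isometry of the Gram matrix]\label{a3}
$\|\Gamma-I_r\|\le\gamma\sqrt r/n$.
\end{assumption}
\begin{assumption}[Warm start]\label{a4}
$\dist(U,U^\star)\le0.07\frac mM\frac{\cl}{\omega^3}$.
\end{assumption}

The first three enter our proof only through the number
\begin{equation}\label{eq:theta}
\theta\doteq\lambda_{\min}(\Gamma)-2\mu\|\Uh\|^2.
\end{equation}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Let $f$ be $(r,m,M)$-restricted strongly convex and smooth, with global minimizer $T^\star=\Phi(U^\star)$. Suppose that
\begin{equation}\label{eq:hyp}
\theta\ge0.9\qquad\text{and}\qquad\dist(U,U^\star)\le0.07\,\frac mM\,\frac{\cl}{\omega}.
\end{equation}
Then, for every $\eta\le1/(9M\|U\|^4)$,
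\begin{equation}\label{eq:reg}
\langle\nabla F(U),U-U^\star P_U\rangle\ge\frac\eta2\|\nabla F(U)\|_F^2+\frac14\,m\cl^4\dist(U,U^\star)^2.
\end{equation}
Moreover, if $r=o(n^{1.5}/\gamma)$, and in particular if $r=O(n^{1.25})$, then Assumptions \ref{a1}--\ref{a4} imply \eqref{eq:hyp} for all sufficiently large $n$.
\end{theorem}

Theorem 1 of \cite{LL} is a special case. It assumes Assumptions \ref{a1}--\ref{a4}, $r=O(n^{1.25})$ and large $n$, and asserts \eqref{eq:reg} with $0.13$ in place of $1/4$ for the smaller range
\[
\eta\le\frac{1}{18\|[\nabla f(\Phi(U))]_{(1)}\|\,\|U\|+9M\|U\|^4}.
\]
The two corollaries of \cite{LL} improve in the same way. Their constants are $0.26$ in place of $1/2$ and $21.6$ in place of $16$.

\begin{cor}[Adaptive stepsize]\label{cor:1}
In the setting of Theorem~\ref{thm:main}, if \eqref{eq:hyp} holds and $0<\eta\le1/(9M\|U\|^4)$, then
\[
\dist(U^+,U^\star)^2\le\big(1-\tfrac12\eta m\cl^4\big)\dist(U,U^\star)^2.
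\]
\end{cor}

\begin{cor}[Constant stepsize]\label{cor:2}
In the setting of Theorem~\ref{thm:main}, if \eqref{eq:hyp} holds at $U^0$ and $0<\eta\le1/(16M\|U^0\|^4)$, then the iterates $U^t$ of \eqref{eq:gd} satisfy the contraction of Corollary~\ref{cor:1} at every step.
\end{cor}

It matters that \eqref{eq:hyp} puts no upper bound on $\Gamma$. Welch's argument \cite{Welch} gives
\[
r\lambda_{\max}(\Gamma)\ge\mathbf 1^\top\Gamma\mathbf 1=\|\Uh\Uh^\top\|_F^2\ge(\tr\Uh\Uh^\top)^2/n=r^2/n,
\]
so the two-sided Assumption~\ref{a3} already forces $r\le n+\gamma\sqrt r$. The condition $\theta\ge0.9$ does not. For example, real equiangular tight frames with $r=2n$ exist for infinitely many $n$ \cite{SH}. They have $\mu=(2n-1)^{-1/2}$ and $\theta=1-\mu^2-4\mu\to1$.

\subsection{Proof of Theorem~\ref{thm:main}}

For $V,K\in\R^{n\times r}$, the Jacobian of $\Phi$ and its Taylor remainder are
\begin{align*}
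J_V(K)&\doteq K\circ V\circ V+V\circ K\circ V+V\circ V\circ K,\\
R_V(K)&\doteq\Phi(V+K)-\Phi(V)-J_V(K).
\end{align*}
We use two lemmas, proved in Section~\ref{sec:lemmas}.

\begin{lem}\label{lem:upper}
For all $V,K\in\R^{n\times r}$,
\[
\|J_V(K)\|_F\le3\|V\|^2\|K\|_F,\qquad
\|R_V(K)\|_F\le\big(3\max_p\|\bm v_p\|_2+\|K\|_F\big)\|K\|_F^2.
\]
\end{lem}

\begin{lem}\label{lem:lower}
If $\theta\ge0$, then $\|J_{U^\star}(K)\|_F\ge\sqrt{3\theta}\,\cl^2\|K\|_F$ for all $K\in\R^{n\times r}$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The last assertion holds because $\omega\ge1$ and, by Assumptions \ref{a1}--\ref{a3},
\[
\theta\ge1-\frac{\gamma\sqrt r}{n}-\frac{2\gamma}{\sqrt n}\Big(1+c_1\sqrt{\frac rn}\Big)^2=1-o(1).
\]
To prove \eqref{eq:reg}, relabel the factors so that $P_U=I$, and set
\begin{gather*}
H=U-U^\star,\qquad T=\Phi(U),\qquad G=\nabla f(T),\qquad D=\nabla F(U),\\
h=\|H\|_F,\qquad e=\|T-T^\star\|_F,\qquad s=\|U\|,\qquad\delta=m/M\le1.
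\end{gather*}
By \eqref{eq:hyp} we have $\cu h\le0.07\delta\cl^2$, so $h\le0.07\delta\cl$ and $s\ge0.93\cl$. It is enough to treat $\eta=1/(9Ms^4)$. The chain rule gives $\langle D,K\rangle=\langle G,J_U(K)\rangle$ for all $K$. Since $\nabla f(T^\star)=0$, \eqref{eq:smooth} gives $\|G\|_F\le Me$.

\medskip\noindent\emph{Step 1: the direction to the solution.}
The columns of $U$ and $U^\star$ have norm at most $\cu+h$. By Lemma~\ref{lem:upper}, both $R_{U^\star}(H)$ and $R_U(-H)$ have norm at most
\[
\rho\doteq(3\cu+4h)h^2\le3.28\,\cu h^2\le0.23\,\delta\cl^2h.
\]
Since $T-T^\star=J_{U^\star}(H)+R_{U^\star}(H)$, Lemma~\ref{lem:lower} yields
\begin{equation}\label{eq:e}
e\ge(\sqrt{2.7}-0.23)\,\cl^2h\ge1.4\,\cl^2h,\qquad\text{and hence}\qquad\rho\le\delta e/6.
\end{equation}
Expanding at $U$ instead gives
\begin{equation}\label{eq:back}
T^\star-T=-J_U(H)+R_U(-H).
\end{equation}
Insert this in \eqref{eq:rsc} with $X=T$ and $Y=T^\star$. As $\|G\|_F\,\rho\le me^2/6$, we obtain
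\begin{equation}\label{eq:one}
\langle D,H\rangle\ge f(T)-f(T^\star)+\tfrac13me^2.
\end{equation}

\medskip\noindent\emph{Step 2: the gradient direction.}
Let $K=-\eta D$ and $k=\|K\|_F$. Lemma~\ref{lem:upper} gives $\|D\|_F\le3s^2Me$. Applied to \eqref{eq:back}, it also gives $e\le3s^2h+e/6$. Therefore
\[
k\le\frac{e}{3s^2}\le1.2\,h\le\frac{\delta s}{11},
\]
and the remainder in this direction satisfies
\[
\|R_U(K)\|_F\le\sigma\doteq(3s+k)k^2\le\frac{34s}{11}\cdot\frac{\delta s}{11}\cdot\frac{e}{3s^2}\le\frac{\delta e}{10}.
\]
We now run the usual proof of the descent lemma \cite{Nesterov} along the curve $T_t=\Phi(U+tK)$, on which \eqref{eq:smooth} applies. Put $\ell(t)=(s+tk)^3-s^3$. By Lemma~\ref{lem:upper}, $\|T_t'\|_F\le3(s+tk)^2k=\ell'(t)$, so $\|T_t-T\|_F\le\ell(t)$. Thus
\begin{align*}
f(T_1)-f(T)&=\langle G,T_1-T\rangle+\int_0^1\langle\nabla f(T_t)-G,T_t'\rangle\,dt\\
&\le-\eta\|D\|_F^2+Me\sigma+\tfrac M2\ell(1)^2.
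\end{align*}
Here $\ell(1)=3s^2k+\sigma$, with $M(3s^2k)^2=\eta\|D\|_F^2$ and $3s^2k\le e$. Since $f(T^\star)\le f(T_1)$, it follows that
\begin{equation}\label{eq:two}
f(T)-f(T^\star)\ge\tfrac\eta2\|D\|_F^2-2Me\sigma-\tfrac M2\sigma^2\ge\tfrac\eta2\|D\|_F^2-0.205\,me^2.
\end{equation}

\medskip\noindent\emph{Putting together.}
By \eqref{eq:one}, \eqref{eq:two} and \eqref{eq:e},
\[
\langle D,H\rangle-\tfrac\eta2\|D\|_F^2\ge0.128\,me^2\ge0.128\cdot1.96\,m\cl^4h^2\ge\tfrac14m\cl^4h^2.\qedhere
\]
\end{proof}

\subsection{Proof of Corollaries~\ref{cor:1} and~\ref{cor:2}}

With $H=U-U^\star P_U$ and $D=\nabla F(U)$, inequality \eqref{eq:reg} gives
\[
\dist(U^+,U^\star)^2\le\|H\|_F^2-2\eta\langle D,H\rangle+\eta^2\|D\|_F^2\le\big(1-\tfrac12\eta m\cl^4\big)\|H\|_F^2.
\]
This is Corollary~\ref{cor:1}. Since $\cl\le\|U^\star\|$, every $U$ satisfying \eqref{eq:hyp} has $0.93\|U^\star\|\le\|U\|\le1.07\|U^\star\|$. Hence $9\|U\|^4\le9(107/93)^4\|U^0\|^4\le16\|U^0\|^4$. The constant stepsize is thus admissible throughout the neighborhood, and each step stays inside it. Corollary~\ref{cor:2} follows by induction.\qed

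\subsection{Proof of Lemmas~\ref{lem:upper} and~\ref{lem:lower}}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
The $i$th slice of $K\circ V\circ V$ is $V\diag(K_{i,:})V^\top$, whose Frobenius norm is at most $\|V\|^2\|K_{i,:}\|_2$. Summing squares over $i$ gives $\|K\circ V\circ V\|_F\le\|V\|^2\|K\|_F$. The other two terms of $J_V(K)$ have the same norm.

Column $p$ contributes four rank-one tensors to $R_V(K)$: three of norm $\|\bm v_p\|_2\|\bm k_p\|_2^2$ and one of norm $\|\bm k_p\|_2^3$. So $\|R_V(K)\|_F\le\sum_p(3\|\bm v_p\|_2+\|\bm k_p\|_2)\|\bm k_p\|_2^2$, which gives the second bound.
\end{proof}

The next computation is the lower estimate of Terms (1) and (2) in \cite{LL}. We first absorb the weights into $K$, which makes it independent of $\omega$.

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $Z$ have columns $\bm z_p=(c_p^\star)^{2/3}\bm k_p$. Then $J_{U^\star}(K)=J_{\Uh}(Z)$ and $\|Z\|_F\ge\cl^2\|K\|_F$. With $B=\Uh^\top Z$,
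\[
\|J_{\Uh}(Z)\|_F^2=3\tr(Z\Gamma Z^\top)+6\sum_{p,q}\langle\uh_p,\uh_q\rangle B_{pq}B_{qp}.
\]
The trace is at least $\lambda_{\min}(\Gamma)\|Z\|_F^2$. In the sum, the terms with $p=q$ are nonnegative. By Cauchy--Schwarz, the others total at least $-\mu\|B\|_F^2\ge-\mu\|\Uh\|^2\|Z\|_F^2$. Hence $\|J_{\Uh}(Z)\|_F^2\ge3\theta\|Z\|_F^2$.
\end{proof}

\section{The Role of Restricted Strong Convexity}\label{sec:rsc}

This section is not used in the proof above. It shows that the definition in \cite{LL} cannot be taken literally.

\begin{prop}\label{prop:counter}
Let $r=1$, $m=0.9$ and $M=1.1$. For every sufficiently large $n$ there are a convex quadratic $f$ with unique minimizer $\Phi(U^\star)$ and a point $U$ such that \eqref{eq:smooth}, \eqref{eq:printed} and Assumptions \ref{a1}--\ref{a4} hold, but
\[
\langle\nabla F(U),U-U^\star\rangle<0.13\,m\cl^4\dist(U,U^\star)^2.
\]
\end{prop}

\begin{proof}
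Let $\bm e_1,\dots,\bm e_n$ be the standard basis. Take $U^\star=\bm e_1$, $W=(n-1)^{-1/2}\sum_{i\ge2}\bm e_i^{\otimes3}$ and $\epsilon=0.01$. Let $Q$ be the linear map on tensors with matrix
\[
\begin{pmatrix}\epsilon&\sqrt{1-\epsilon^2}\\ \sqrt{1-\epsilon^2}&1/\epsilon\end{pmatrix}
\]
on the orthonormal pair $(T^\star,W)$, and equal to the identity on the orthogonal complement. It is positive definite, so $f(X)=\frac12\langle X-T^\star,Q(X-T^\star)\rangle$ is convex with unique minimizer $T^\star$.

Let $Z=Y-X$, where $X$ and $Y$ have rank at most one. Then $\rank Z_{(1)}\le2$ and $\|W_{(1)}\|=(n-1)^{-1/2}$, so $|\langle W,Z\rangle|\le\sqrt{2/(n-1)}\,\|Z\|_F$. Since $Q$ preserves the norm of every tensor orthogonal to $W$,
\[
\big|\,\|QZ\|_F-\|Z\|_F\big|\le(\|Q\|+1)\sqrt{2/(n-1)}\,\|Z\|_F.
\]
As $\|Q\|$ does not depend on $n$, both \eqref{eq:smooth} and \eqref{eq:printed} hold for large $n$.

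Assumptions \ref{a1}--\ref{a3} are trivial for $r=1$, and $\cl=\omega=1$. The point $U=1.05\,\bm e_1$ satisfies Assumption~\ref{a4}. Finally $F(t\bm e_1)=\frac\epsilon2(t^3-1)^2$, so at $t=1.05$
\[
\frac{\langle\nabla F(U),U-U^\star\rangle}{\dist(U,U^\star)^2}=3\epsilon t^2(t^2+t+1)<0.105<0.13\,m.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conc}

We derived the local regularity condition of Li and Li from a Jacobian estimate and a remainder bound that holds for all factor matrices. Incoherence is used only in Lemma~\ref{lem:lower}. The conclusion therefore holds, with the same constants, for any $U^\star$ such that $\|J_{U^\star}(K)\|_F^2\ge2.7\,\cl^4\|K\|_F^2$ for all $K$, whatever its rank.

\begin{thebibliography}{99}

\bibitem{AGJ} A. Anandkumar, R. Ge and M. Janzamin. Guaranteed non-orthogonal tensor decomposition via alternating rank-1 updates. arXiv:1402.5180, 2014.

\bibitem{BKS} S. Bhojanapalli, A. Kyrillidis and S. Sanghavi. Dropping convexity for faster semi-definite optimization. \emph{Conference on Learning Theory}, 2016. arXiv:1509.03917.

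\bibitem{BV} P. Breiding and N. Vannieuwenhoven. The condition number of join decompositions. \emph{SIAM J. Matrix Anal. Appl.} 39(1), 2018. arXiv:1611.08117.

\bibitem{BM} S. Burer and R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. \emph{Math. Program.} 95(2), 2003.

\bibitem{CLPC} C. Cai, G. Li, H. V. Poor and Y. Chen. Nonconvex low-rank tensor completion from noisy data. arXiv:1911.04436, 2019.

\bibitem{CLS} E. J. Cand\`es, X. Li and M. Soltanolkotabi. Phase retrieval via Wirtinger flow: theory and algorithms. \emph{IEEE Trans. Inform. Theory} 61(4), 2015.

\bibitem{DJL} M. D\'iaz, L. Jiang and A. G. Labassi. Preconditioned subgradient method for composite optimization: overparameterization and fast convergence. arXiv:2509.11486, 2025.

\bibitem{LL} S. Li and Q. Li. Local and global convergence of general Burer-Monteiro tensor optimizations. \emph{Proc. AAAI Conference on Artificial Intelligence} 36(9), 2022. arXiv:2201.02298.

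\bibitem{Nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{survey} N. D. Sidiropoulos, L. De Lathauwer, X. Fu, K. Huang, E. E. Papalexakis and C. Faloutsos. Tensor decomposition for signal processing and machine learning. \emph{IEEE Trans. Signal Process.} 65(13), 2017.

\bibitem{SH} T. Strohmer and R. W. Heath. Grassmannian frames with applications to coding and communication. \emph{Appl. Comput. Harmon. Anal.} 14(3), 2003. arXiv:math/0301135.

\bibitem{Welch} L. R. Welch. Lower bounds on the maximum cross correlation of signals. \emph{IEEE Trans. Inform. Theory} 20(3), 1974.

\end{thebibliography}

\end{document}
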